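# Sharp Region Counts for Time-Evolving Spiking Neurons under Constant Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-evolving leaky integrate-and-fire (TE-LIF) neuron that receives a constant input for $T$ steps divides its input space into regions, one for each spike train. With power-of-two temporal weights, the largest number of regions over all decay factors in $[0,1]$ and all initial potentials is known to be $\Theta(2^T/T)$. We prove that it is $(4+o(1))2^T/T$. Without leak, every fixed normalized initial potential in $(0,1)$ attains this value asymptotically, while zero initialization attains half of it.

We also treat every fixed gain $q>1$, where $q$ is the decay factor times the ratio of consecutive weights. For normalized initial potentials in $(0,1)$, the count is asymptotic to a positive periodic multiple of $q^T$ when $1<q<2$, and this multiple is an explicit constant when $\sqrt2<q<2$. When $q>2$, the count is asymptotic to an explicit multiple of $2^T$. For every other initial potential we determine the exponential growth rate.

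## 1 Introduction

The number of input regions that a neuron distinguishes is a basic measure of its expressivity. For a leaky integrate-and-fire (LIF) neuron with constant input, this number is at most $1+T(T+1)/2$ after $T$ steps (Nguyen et al., 2025).

The TE-LIF neuron of the SpikeDet detector (Anonymous, 2026) scales its input, threshold and reset by the weight $\omega_t=2^{T-t}$. Theorem 4.1 of that paper states an $O(T^3)$ bound on its number of regions. That bound is false. A later version (Zhang et al., 2026), which calls the neuron TM-LIF, replaces it with $\Theta(2^T/T)$ for the maximum over decay factors and initial potentials. It also shows that this order is attained with no leak and zero initialization.

This theorem leaves two questions. (1) *The size of the maximum.* It gives no leading constant, so it does not say whether zero initialization is optimal. (2) *The count for a given neuron.* A maximum over parameters does not describe a neuron with a prescribed leak, weight ratio and initial potential.

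Our contributions, all for constant input, are as follows.

1) For power-of-two weights, we prove that the maximum is $(4+o(1))2^T/T$, and that zero initialization of the non-leaky neuron loses a factor of two.
2) For each fixed gain $q>1$ and normalized initial potential in $(0,1)$, we find the leading term of the count. Its order is $q^T$ for $q<2$, $2^T/T$ for $q=2$, and $2^T$ for $q>2$.
3) For each fixed $q>1$ and every fixed normalized initial potential, we find the exponential growth rate. The count either obeys the quadratic LIF bound or grows exponentially.

## 2 Related Work

**Input partitions of spiking networks.** Nguyen et al. (2025) prove the quadratic LIF bound and pass from one neuron to a layer through hyperplane arrangements. The closest work is Zhang et al. (2026). Their lower bound builds region boundaries from the least rotations of primitive binary words, known as Lyndon words. Our exact formulas use their construction.

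**Linear mod one maps.** For $1<q<2$ and suitable inputs $z$, the neuron iterates $h\mapsto qh+z \bmod 1$. Parry (1964) found the invariant density of this map, whose normalizing factor is our function $F$. We use the kneading identity of Milnor and Thurston (1988). For a single map, Flatto and Lagarias (1996, 1997) showed that the dominant poles of the lap-counting function are roots of unity divided by $q$, and related them to renormalization. We reprove the part of their result that we need.

Our count runs across the parameter $z$, so the map changes from one region to the next. Faller and Pfister (2009) and Schnellmann (2011) also vary the parameter, but study the orbit statistics for almost every parameter.

**Maps with holes.** Other inputs lead to expanding maps with a hole (Urbański, 1986; Glendinning and Sidorov, 2015). Our survival estimate is an elementary instance of the small-hole asymptotics studied by Keller and Liverani (2009). Lemma A.1 adapts the growth-lemma argument from hyperbolic dynamics (Chernov, 1999).

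## 3 Preliminary

**TE-LIF.** Let $\omega_t=\hat\beta^{\,T-t}$ with $\hat\beta\ge1$, let $\beta\in[0,1]$, and let $I=\langle\boldsymbol w,\boldsymbol x\rangle+b$ with $\boldsymbol w\ne0$. The neuron evolves by

$$V_t=\beta H_{t-1}+I\omega_t,\qquad S_t=\mathbf 1[V_t>V_{th}\omega_t],\qquad H_t=V_t-V_{th}\omega_tS_t .$$

Put $h_t=H_t/(V_{th}\omega_t)$, $z=I/V_{th}$ and $q=\beta\hat\beta$. Then

$$s_t=\mathbf 1[qh_{t-1}+z>1],\qquad h_t=qh_{t-1}+z-s_t,\qquad h_0=h. \tag{1}$$

We call $q$ the *gain* and $h$ the *normalized initial potential*. We write $f_z$ for the map $h_{t-1}\mapsto h_t$. SpikeDet uses $\hat\beta=2$, so that $q\in[0,2]$.

**Regions.** Let $N_{q,h}(T)$ be the number of words $s_1\cdots s_T$ obtained as $z$ ranges over $\mathbb R$. Each word occupies an interval of $z$ of positive length, and hence a slab or half-space of inputs. The maximum studied by Zhang et al. (2026) is

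$$P(T)=\max_{0\le q\le2,\ h\in\mathbb R}N_{q,h}(T).$$

For $0\le q\le1$, (1) is an LIF neuron, and Nguyen et al. (2025) prove that for every $h$,

$$N_{q,h}(T)\le1+T(T+1)/2. \tag{2}$$

**Words.** For a finite or infinite binary word $w$, put $w(u)=\sum_{i\ge1}w_iu^i$. For $q>1$, put $\pi(w)=w(1/q)$ and $M=1/(q-1)$. A *Lyndon word* is a word that is lexicographically smaller than each of its nontrivial rotations. The number of binary Lyndon words of length $t$ is $L_t=\frac1t\sum_{d\mid t}\mu(d)2^{t/d}\sim2^t/t$, where $\mu$ is the Möbius function.

## 4 Main Results

### 4.1 The Maximum Number of Regions

**Theorem 4.1.** *As $T\to\infty$,*

$$P(T)=(4+o(1))\frac{2^T}{T}.$$

*For every fixed $h\in(0,1)$, we have $N_{2,h}(T)\sim P(T)$. Moreover,*

$$N_{2,0}(T)=\sum_{t=1}^TL_t\sim\tfrac12P(T),\qquad N_{2,1/2}(T)=2\sum_{t=1}^TL_t-2 .$$

**Remark.** The proof is in Appendix B. The maximizing gain may depend on $T$, so the upper bound must hold uniformly as $q$ approaches $2$.

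The theorem also gives the leading constant for a layer. In $\mathbb R^d$, $n$ families of $N-1$ parallel hyperplanes form at most $\sum_{i\le d}\binom ni(N-1)^i$ open regions, with equality for generic directions and offsets (Zaslavsky, 1975; Nguyen et al., 2025). For fixed width $n$ and input dimension $d$, the maximum is therefore asymptotic to $\binom nk(2^{T+2}/T)^k$, where $k=\min(n,d)$.

### 4.2 Every Gain and Initial Potential

**Definitions.** For $1<q<2$ and $0<z<2-q$, let

$$F(z)=\sum_{n\ge0}q^{-n}\big(f_z^n(1)-f_z^n(0)\big).$$

For $q>2$, let $\nu_q$ be the distribution of $\pi(w)$ when $w$ is an infinite sequence of independent fair bits.

For $q>1$ and $0<y\le\min(1,M)$, let $\mathcal G_n(y)$ be the set of words of length $n$ all of whose suffixes $w$ satisfy $\pi(w)<y$. This property passes to subwords of consecutive letters. Hence $|\mathcal G_n(y)|$ is submultiplicative, and $\lambda_q(y)=\lim_n|\mathcal G_n(y)|^{1/n}$ exists.

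**Theorem 4.2.** *Fix $q>1$. Then $N_{q,h}=N_{q,1-h}$, and the following hold.*

*(i) Let $q<2$. Uniformly in $h\in\mathbb R$,*

$$N_{q,h}(T)=(A_T(h)+o(1))\,q^T,$$

*where $A_T(h)$ is periodic in $T$, with period dividing $p_q=\operatorname{lcm}\{p\in\mathbb Z_{\ge1}:q^p\le2\}$. Its mean over a period is*

$$\frac{q}{(q-1)^2}\int_{W}\frac{dz}{F(z)},\qquad W=\{z\in(0,2-q):0<z+(q-1)h<1\}.$$

*If $q>\sqrt2$, then $A_T(h)$ equals this mean. For every $T$, we have $A_T(h)>0$ exactly when $1-M<h<M$.*

*(ii) Let $q>2$. Uniformly in $h\in\mathbb R$,*

$$N_{q,h}(T)=\big(\nu_q([h+M-1,h])+o(1)\big)\,2^T .$$

*The constant is positive exactly when $0<h<1$. We have $N_{q,h}(T)=2^T$ for all $T$ exactly when $M\le h\le1-M$, which requires $q\ge3$.*

*(iii) Fix $h\ge\max(1,M)$ and put $y=1+M-h$. If $y>1/q$, then $N_{q,h}(T)^{1/T}\to\lambda_q(y)>1$. If $y\le1/q$, then (2) holds for all $T$.*

**Remark.** The proof is in Appendix C. Together with (2), the two theorems cover every fixed pair $(q,h)$. The count grows exponentially exactly when

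$$q>1\quad\text{and}\quad-\frac1{q(q-1)}<h<1+\frac1{q(q-1)},$$

and otherwise it satisfies (2). In particular, no fixed pair has cubic growth.

## 5 Examples

**Short time windows.** Table 1 evaluates the exact formulas. At $T=8$, the window used by SpikeDet, moving $h$ from $0$ to $1/2$ raises the count from 71 to 140.

Table 1: Numbers of regions for one neuron.

| Neuron | $T=4$ | $T=8$ | $T=14$ |
|---|---|---|---|
| LIF, bound (2) | 11 | 37 | 106 |
| $q=2,\ h=0$ | 8 | 71 | 2538 |
| $q=2,\ h=1/2$ | 14 | 140 | 5074 |
| $q\ge3,\ h=1/2$ | 16 | 256 | 16384 |

**A leaky neuron.** Let $q=(1+\sqrt5)/2$. For $0<z<2-q$ we have $f_z^2(0)=f_z^2(1)=q^2z$, an instance of matching (Bruin et al., 2017). Thus $F=1+q^{-2}$, and Theorem 4.2(i) gives $N_{q,h}(T)\sim q^{T+2}/\sqrt5$ for every $h\in[0,1]$.

## 6 Conclusion

Under constant input and power-of-two weights, the maximum region count of a TE-LIF neuron is asymptotic to $2^{T+2}/T$. For normalized initial potentials in $(0,1)$, the factor $1/T$ is specific to the gain $2$. A fixed gain in $(1,2)$ lowers the base of the exponential to $q$, and a fixed gain above $2$ realizes a positive fraction of all spike trains.

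# Appendix

## A Counting Region Boundaries

### 1. Notation

Let $q>1$, and put

$$D_t=1+q+\dots+q^{t-1},\qquad a=\frac{z}{q-1},\qquad\bar a=M-1-a.$$

For a word $v$, let $\bar v$ be its complement and $v_{>i}$ its suffix after position $i$. From (1),

$$h_t=q^th+D_tz-\sum_{i\le t}q^{t-i}s_i,\qquad h_t+a=q(h_{t-1}+a)-s_t. \tag{3}$$

A *tie* occurs at time $t$ if $qh_{t-1}+z=1$. The *order* of the point $(z,h)$ is the time of its first tie, or $\infty$ if there is none.

Call a segment in the $(z,h)$-plane *monotone* if both coordinates are nondecreasing along it. On such a segment, $qh_{t-1}+z$ is strictly increasing wherever $s_1\cdots s_{t-1}$ is constant. By induction, $s_1\cdots s_T$ is left-continuous and lexicographically nondecreasing, and it changes exactly at the points of order at most $T$.

For fixed $h$, a *breakpoint* is an input $z$ for which $(z,h)$ has finite order. If $b(t)$ denotes the number of breakpoints of order $t$, then

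$$N_{q,h}(T)=1+\sum_{t\le T}b(t). \tag{4}$$

The *reflection* $(z,h)\mapsto(2-q-z,1-h)$ changes the sign of $qh+z-1$. It therefore complements all spikes before the first tie and preserves the order. It also exchanges $a$ and $\bar a$. In particular, $N_{q,h}=N_{q,1-h}$.

### 2. A Local Upper Bound

**Lemma A.1.** *Let $n_J(t)$ be the number of points of order at most $t$ on a horizontal or vertical segment $J$. There are $C$ and $\rho\in(1,q)$, depending only on $q$, such that*

$$n_J(t)\le C(|J|q^t+\rho^t).$$

*For $1<q\le2$, there is also an absolute constant $C_0$ such that*

$$n_J(t)\le C_0\big(|J|\max(q,7/4)^t+3^{t/2}\big).$$

*Proof.* Fix $m\ge1$. By (3), the points of order $i$ lie on finitely many parallel lines $q^ih+D_iz=\text{const}$. So there is $\delta>0$ such that a monotone segment of length at most $\delta$ contains at most one point of each order $i\le m$.

The points of order at most $t$ cut $J$ into at most $n_J(t)+1$ pieces. The map $(z,h)\mapsto(z,h_t)$ sends these to monotone segments of total length at most $(1+D_t+q^t)|J|$. Subdividing them into segments of length at most $\delta$ gives

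$$n_J(t+m)+1\le(m+1)(n_J(t)+1)+\frac m\delta(1+D_t+q^t)|J|.$$

Choose $m$ with $m+1<q^m$ and iterate, using $n_J(t)+1\le2^t$ for $t<m$. This proves the first bound with $\rho=(m+1)^{1/m}$.

For the second bound take $m=2$. The lines are $qh+z=1$ and $q^2h+(1+q)z\in\{1,1+q\}$, so $\delta=1/6$ works for all $q\in(1,2]$. Since $3<(7/4)^2$, the iteration has absolute constants. ∎

### 3. Which Words End in a Tie

For $v\in\{0,1\}^{t-1}$, define

$$a_v=\frac{\pi(v1)-h}{1-q^{-t}},\qquad \bar a_v=M-1-a_v=\frac{\pi(\bar v1)-(1-h)}{1-q^{-t}}. \tag{5}$$

Call $v$ *valid* if, for every $1\le i<t$,

$$v_i=1\ \Longrightarrow\ \pi(v_{>i}1)>(1-q^{i-t})\,a_v, \tag{C1}$$

$$v_i=0\ \Longrightarrow\ \pi(\bar v_{>i}1)>(1-q^{i-t})\,\bar a_v. \tag{C0}$$

Put $Y=1+a_v$ and $x_i=\pi(v_{>i})+q^{i-t}Y$ for $0\le i<t$. The inequality in (C1) is equivalent to $x_i>a_v$. The one in (C0) is equivalent to $x_i<Y$.

**Lemma A.2.** *The map $v\mapsto(q-1)a_v$ is a bijection from the valid words to the breakpoints of order $t$. The breakpoint emits $v$ in its first $t-1$ steps. All breakpoints of order $t$ lie in one interval of length $1$.*

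*Proof.* Suppose that an input emits $v$ and then ties. By (3), $h_i+a=q(h_{i-1}+a)-v_i$ for $i<t$, and the tie says $q(h_{t-1}+a)=1+a$. Solving backwards gives

$$h_i+a=\pi(v_{>i})+q^{i-t}(1+a).$$

The case $i=0$ forces $a=a_v$.

Conversely, for $a=a_v$, the numbers $x_i-a_v$ start at $h$ and obey the recursion with digits $v$. They form the true trajectory, with no earlier tie, exactly when $x_i-a_v>0$ after each spike and $x_i-a_v<1$ after each silent step. These are (C1) and (C0).

The last claim follows from (5) and $0<\pi(v1)\le M(1-q^{-t})$. ∎

### 4. Most Breakpoints Lie Near One Interval

The *window* is the closed interval of inputs with endpoints $0$ and $2-q$. Equivalently, $a$ lies between $0$ and $M-1$.

**Lemma A.3.** *For $0<y\le\min(1,M)$, at most $1+\sum_{n=0}^{t-2}|\mathcal G_n(y)|$ breakpoints of order $t$ satisfy $1+a\le y$. For fixed $q$ and $\varepsilon>0$, the number of breakpoints of order $t$ at distance at least $\varepsilon$ from the window is $o(\min(q,2)^t)$, uniformly in $h$.*

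*Proof.* Let $v\ne1^{t-1}$ be valid with $Y\le y$, and let $i$ be the position of its first zero. We claim that $x_j<Y$ for $i\le j<t$. If $v_j=0$, this is (C0). If $v_j=1$, induction gives $x_{j-1}<Y\le M$, and so $x_j=qx_{j-1}-1<x_{j-1}$.

It follows that $\pi(v_{>j})<(1-q^{j-t})Y<y$ for these $j$. Hence $v_{>i}\in\mathcal G_{t-1-i}(y)$, which proves the first statement.

By reflection, the second statement follows once we show that $\lambda_q(y)<\min(q,2)$ whenever $y<\min(1,M)$.

If $q\ge2$, then $y<M$ excludes a block $1^k$ for some $k$, and so $\lambda_q(y)<2$.

If $q<2$, choose $q'\in(1,q)$ with $1/(q'-1)-M<1-y$. Every suffix $w$ of a word $v\in\mathcal G_n(y)$ then satisfies $w(1/q')<1$. Hence the neuron with gain $q'$ and input $0$ emits $v$ from initial potentials slightly above $v(1/q')$. Lemma A.1, applied with gain $q'$ to $\{0\}\times[0,1]$, gives $\lambda_q(y)\le q'$. ∎

## B Proof of Theorem 4.1

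### 1. The Exact Formulas

Let $q=2$ and $h=0$, and put $w=v1$. Then $a_v=x_0=\pi(w^\infty)>0$, and $x_i$ is the value under $\pi$ of the $i$-th shift of $w^\infty$. Since $\bar a_v<0$, condition (C0) always holds.

When $w_i=0$ we have $x_i=2x_{i-1}>x_{i-1}$. So (C1) is equivalent to $x_i>x_0$ for all $0<i<t$. As $\pi$ is strictly increasing on periodic sequences, this says that $w$ is a Lyndon word. Every Lyndon word except $0$ ends in $1$, and (4) gives

$$N_{2,0}(T)=\sum_{t\le T}L_t\sim2^{T+1}/T.$$

The breakpoints of order at least $2$ lie in $(0,1)$.

Now let $h=1/2$. The only breakpoint of order $1$ is $z=0$. Inputs $z\ge1$ never tie. For $0<z<1$ we have $h_1=z$, exactly as for $h=0$. Together with reflection, this gives $b(t)=2L_t$ for $t\ge2$, and the second formula follows.

### 2. A Survival Estimate

For the rest of this appendix, $t$ is large, and

$$m=\lceil10\log_2t\rceil,\qquad\Lambda=10(\ln t)/t.$$

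Call $v\in\{0,1\}^{t-1}$ *$(\alpha,\alpha')$-safe* if, for all $m<i<t-m$,

$$v_i=1\Rightarrow0.v_{i+1}\cdots v_{i+m}\ge\alpha,\qquad v_i=0\Rightarrow0.\bar v_{i+1}\cdots\bar v_{i+m}\ge\alpha',$$

where the fractions are binary. Safety does not depend on the first $m$ letters.

**Lemma B.1.** *Uniformly for $\alpha,\alpha'\in[0,\Lambda]$, and with $p=(\alpha+\alpha')/2$, the fraction of safe words lies between $e^{-tp}-o(1)$ and $(1+o(1))e^{-tp}$.*

*Proof.* Round $\alpha$ and $\alpha'$ up to multiples of $2^{-m}$. This preserves safety and changes $tp$ by $o(1)$.

Extend a uniformly random $v$ by fair bits, and put $U_i=0.v_iv_{i+1}\cdots$. Up to a null set, failure at $i$ is the event $E_i=\{U_i\in\mathcal H\}$, where $\mathcal H=[(1-\alpha')/2,(1+\alpha)/2]$. It has probability $p$ and depends only on $v_i,\dots,v_{i+m}$.

For $d\ge1$, the interval $2^d\mathcal H$ has length $2^dp$ and contains an integer. Since $\mathcal H\subset[1/4,3/4]$, it meets at most $4\cdot2^dp$ integer translates of $\mathcal H$. Therefore $\Pr(E_i\cap E_{i+d})\le4p^2$.

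Group the indices into blocks of length $\ell=\lfloor\sqrt t\rfloor$, separated by gaps of length $m$. There are $(t/\ell)(1+O(m/\ell))$ complete blocks, and they are independent. By the Bonferroni inequalities, each contains a failure with probability $\ell p+O(\ell^2p^2)$. So no block contains a failure with probability

$$\exp\big(-tp+O(t^{-1/2}\ln^2t)\big).$$

This is the upper bound. The remaining $O(m\sqrt t)$ indices have total failure probability $o(1)$, which gives the lower bound. ∎

### 3. The Upper Bound, Uniformly in the Gain

We prove that

$$b(t)\le(2+o(1))\,2^t/t\quad\text{uniformly for }1<q\le2,\ h\in\mathbb R. \tag{6}$$

Together with (2) and (4), this gives $P(T)\le(4+o(1))2^T/T$.

If $q\le2-4(\ln t)/t$, Lemma A.2 and the second bound of Lemma A.1 give $b(t)=O(2^t/t^2)$. Assume from now on that $q$ is larger. Then

$$0\le M-1\le\Lambda/2,\qquad(2/q)^m=1+O(t^{-1}\ln^2t),\qquad q^{-m}=O(t^{-10}).$$

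**Valid words are safe.** Every word $w$ of length at least $m$ satisfies

$$\pi(w)\le(2/q)^m\cdot0.w_1\cdots w_m+Mq^{-m}.$$

Suppose that $v$ is valid, with $a_v\ge\alpha$ and $\bar a_v\ge\alpha'$ for some reals $\alpha,\alpha'\le\Lambda$. Write $\xi_+=\max(\xi,0)$. The last inequality and (C1), (C0) show that

$$v\text{ is }\big((\alpha-t^{-3/2})_+,\ (\alpha'-t^{-3/2})_+\big)\text{-safe}. \tag{7}$$

By Lemma B.1, only $O(2^t/t^5)$ valid words have $a_v>\Lambda$ or $\bar a_v>\Lambda$. The others have $a_v\in[M-1-\Lambda,\Lambda]$. Split this range of $a$ into intervals $J$ with lengths between $t^{-3/2}$ and $2t^{-3/2}$. The corresponding interval of $z$ has length at most $|J|$.

**Counting prefixes.** We claim that the inputs with $a\in J$ emit at most $(1+o(1))2^m|J|$ words of length $m$.

Put $k=\lfloor\frac12\log_2t\rfloor$. By Lemma A.1, the number of breakpoints of order at most $m-k$ among these inputs is

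$$O(2^{m-k}|J|+3^{m/2})=o(2^m|J|),$$

because $3^{m/2}\le2^mt^{-2}$. Consider the intervals on which $s_1\cdots s_m$ is constant. Discard those adjacent to one of these breakpoints or to an end of $J$.

Both endpoints of each remaining interval have order in $(m-k,m]$. In the limit at its left endpoint, the potential is reset to $0$ at the tie. After $j<k$ further steps it equals $D_jz=O(2^k\Lambda)=o(1)$. So $h_m$ tends to a value $o(1)$ at the left endpoint. By reflection, it tends to $1+o(1)$ at the right endpoint.

The slope of $h_m$ in $z$ is $D_m\le2^m$. Each remaining interval therefore has length at least $(1-o(1))2^{-m}$, which proves the claim.

**Summation.** Apply (7) with $\alpha=\inf_Ja$ and $\alpha'=\inf_J\bar a$. Each prefix has $2^{t-1-m}$ continuations, and Lemma B.1 bounds the safe fraction. Hence the number of valid words with $a_v\in J$ is at most

$$(1+o(1))\,2^{t-1}\int_Je^{-t(a_++\bar a_+)/2}\,da.$$

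With $\kappa=t(M-1)\ge0$,

$$\int_{\mathbb R}e^{-t(a_++\bar a_+)/2}\,da=\frac{(4+\kappa)e^{-\kappa/2}}{t}\le\frac4t .$$

All error terms are uniform in $q$, $h$ and $J$. Summing over $J$ proves (6).

### 4. The Lower Bound for Every Interior Initial Potential

Let $q=2$, so that $z=a$ and $\bar a=-a$. Fix $h\in(0,1)$ and $\Gamma>0$.

Consider the words $v$ whose prefix $w$ of length $m$ satisfies $0<\xi_w<\Gamma/t$, where $\xi_w=\pi(w)-h$. There are $O(2^t/t)$ such words, and each has

$$0<a_v\le\xi_w+2^{1-m}\le2\Gamma/t.$$

Thus (C0) always holds. If $v$ is $(\xi_w+2^{1-m},0)$-safe, then (C1) holds for $m<i<t-m$. The values $\xi_w$ have spacing $2^{-m}$, so by Lemma B.1 the number of these safe words is at least

$$2^{t-1}\Big(\int_0^{\Gamma/t}e^{-t\xi/2}d\xi-o(1/t)\Big)=\big(1-e^{-\Gamma/2}-o(1)\big)\frac{2^t}t .$$

It remains to remove the words that fail (C1) near either end.

**Failures with $i\ge t-m$.** These require $\pi(v_{>i}1)\le2\Gamma/t$. Given the prefix, $\pi(v_{>i}1)$ is uniform on the odd multiples of $2^{i-t}$ in $(0,1)$. So the probability is at most $4\Gamma/t$ for each $i$. In total, $O(m2^t/t^2)$ words are removed.

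**Failures with $i\le m$.** Here $v_i=1$, so $d=\pi(v_1\cdots v_i)$ is an odd multiple of $2^{-i}$. Since $x_i=2^i(h+a_v-d)$ is positive, failure means

$$0<h+a_v-d\le2^{-i}a_v .$$

This forces $d\in(h,h+2\Gamma/t)$, which leaves at most $2^i\Gamma/t+1$ choices of $d$. Because $h$ is fixed, there is no choice when $i<i_0(t)$, for some $i_0(t)\to\infty$.

Given $d$, the value $a_v$ lies in an interval of length $2^{1-i}\Gamma/t$. Distinct values $a_v$ are at least $2^{1-t}$ apart. The number of words removed is therefore

$$O(2^t/t)\sum_{i_0(t)\le i\le m}(t^{-1}+2^{-i})=o(2^t/t).$$

Letting $\Gamma\to\infty$, we obtain at least $(1-o(1))2^t/t$ positive breakpoints of order $t$. Applying this to $1-h$ and reflecting gives the same bound for negative breakpoints. With (4) and (6), this proves $N_{2,h}(T)\sim2^{T+2}/T\sim P(T)$. ∎

## C Proof of Theorem 4.2

The symmetry was proved in Appendix A. In Steps 1–3, $q\in(1,2)$ is fixed.

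### 1. The Jump Identity

Let $0<z<2-q$. Then $f_z$ maps $[0,1]$ into itself, with a single discontinuity at $c=(1-z)/q\in(0,1)$. Write $s(z,h)$ for the infinite spike train.

In the coordinate $x=h+a$, the neuron fires when $qx>1+a$, and $1<1+a<M$. The interval $[0,M]$ is invariant. Points below it never fire, and points above it always fire. Hence (3) gives

$$\pi(s(z,h))=\min\{M,\max\{0,h+a\}\}. \tag{8}$$

Let $k^+$ be the train from potential $0$ when ties fire, and let $k^-=s(z,1)$. Define

$$\Delta_z(u)=1+k^+(u)-k^-(u),\qquad|u|<1.$$

At a point of order $\tau$ on a monotone segment, the right and left limits of the train are $s_1\cdots s_{\tau-1}1k^+$ and $s_1\cdots s_{\tau-1}0k^-$. The jumps $\delta_i\in\{-1,0,1\}$ of its digits therefore satisfy

$$\sum_{i\ge1}\delta_iu^i=u^\tau\Delta_z(u). \tag{9}$$

By bounding the tail of this series, we obtain

$$\Delta_z(u)=0,\ |u|=1/q\quad\Longrightarrow\quad\Big|\sum_{i\le t}\delta_iu^i\Big|\le Mq^{-t}. \tag{10}$$

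Let $g_0(z)=1$, and for $n\geq1$ let $g_n(z)$ count the points of order $n$ on $\{z\}\times(0,1)$. Summing (9) coefficientwise over this segment gives $1-\Delta_z(u)=\Delta_z(u)\sum_{n\ge1}g_n(z)u^n$. Thus

$$1/\Delta_z(u)=\sum_{n\ge0}g_n(z)u^n. \tag{11}$$

Lemma A.1 gives $0\le g_n(z)\le2Cq^n$. So $|1/\Delta_z(u)|\le2C/(1-q|u|)$ for $|u|<1/q$. It follows that $\Delta_z$ has no zero in this disc, and only simple zeros on its boundary. By (8), $\pi(k^+)=a$ and $\pi(k^-)=1+a$, so $1/q$ is one of these zeros.

### 2. The Boundary Zeros and Their Persistence

Let $\Omega$ be the finite set of roots of unity whose order $p$ satisfies $q^p\le2$.

**Lemma C.1.** *Every zero of $\Delta_z$ on $|u|=1/q$ has the form $\zeta/q$ with $\zeta\in\Omega$. For each $\zeta\in\Omega$, the set $\{z\in(0,2-q):\Delta_z(\zeta/q)=0\}$ is a countable union of possibly degenerate intervals.*

*Proof.* Let $u=\zeta/q$ be a zero with $|\zeta|=1$, and write $f=f_z$. For $0<h<1$, put $\theta(h)=\sum_is_i(z,h)u^i$.

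By (10) and Lemma A.1, the degree-$t$ truncation of $\theta$ varies by at most $MC(|J|+(\rho/q)^t)$ on an interval $J$. So $\theta$ is Lipschitz. Its derivative $\phi$ is bounded and satisfies

$$\int_0^1\phi=k^-(u)-k^+(u)=1,\qquad\phi=\zeta\cdot(\phi\circ f)\quad\text{a.e.}$$

The second identity comes from $\theta(h)=us_1+u\theta(f(h))$. Call an open interval *flat* if $\phi$ equals a nonzero constant almost everywhere on it.

**A flat interval exists.** The points of order at most $t$ cut $(0,1)$ into $O(q^t)$ intervals, each of length at most $q^{-t}$. Let $\phi_t$ be the function obtained by averaging $\phi$ over each of them. Then $\phi_t\to\phi$ in $L^1$.

Since $\int\phi_t=1$, the intervals with $|\phi_t|\ge1/2$ have total length at least $1/(2\|\phi\|_\infty)$. The intervals shorter than $\eta q^{-t}$ have total length $O(\eta)$. For a small fixed $\eta>0$, we can therefore choose intervals $I_t$ of length at least $\eta q^{-t}$ on which $|\phi_t|\ge1/2$ and the average of $|\phi-\phi_t|$ tends to zero.

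The images $f^t(I_t)$ have length at least $\eta$. By the functional equation, the $L^1$ distance on $f^t(I_t)$ between $\phi$ and a constant of modulus in $[1/2,\|\phi\|_\infty]$ tends to zero. Along a subsequence, these constants converge and the images contain a common open interval. That interval is flat.

**The number $\zeta$ lies in $\Omega$.** If a flat interval avoids $c$, its image is flat and $q$ times longer. Hence some flat interval contains $c$. Let $K=(l_0,l_1)$ be the maximal one, with constant $\phi_0$, and put $K_0=(l_0,c)$ and $K_1=(c,l_1)$.

For $j=0,1$, the images of $K_j$ remain flat and grow while they avoid $K$. So there is a first $n_j\ge1$ for which $f^{n_j}(K_j)$ meets $K$. This image has constant $\zeta^{-n_j}\phi_0$, so $\zeta^{n_j}=1$. By maximality, it is contained in $K$. For the longer of $K_0$ and $K_1$, this gives $q^{n_j}\le2$. Thus $\zeta\in\Omega$.

**The zero persists.** Let $w^j$ be the word of length $n_j$ emitted on $K_j$. By (8), there is a constant $\theta_0$ with $\theta(h)=\phi_0\pi(s(z,h))+\theta_0$ on $K$. Compare this identity at $h\in K_j$ and at $f^{n_j}(h)$. Since $u^{n_j}=q^{-n_j}$, we get

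$$w^j(u)=\phi_0\pi(w^j)+\theta_0(1-q^{-n_j}).$$

By telescoping, every infinite concatenation $w$ of $w^0$ and $w^1$ satisfies

$$w(u)=\phi_0\pi(w)+\theta_0. \tag{12}$$

Let $Z(w^0,w^1)$ be the set of $z'\in(0,2-q)$ for which there are $l_0'<c'<l_1'$, with $c'=(1-z')/q$, having the following property. At input $z'$, the intervals $(l_0',c')$ and $(c',l_1')$ emit $w^0$ and $w^1$ respectively, without ties, and then lie in $(l_0',l_1')$.

By (3), these requirements are linear inequalities in $(z',l_0',l_1')$. So $Z(w^0,w^1)$ is an interval, and it contains $z$.

For $z'$ in this interval, all but countably many points of $(l_0',l_1')$ never tie, and so emit infinite concatenations of $w^0$ and $w^1$. The set of these concatenations is closed. It therefore contains the one-sided limits $1k^+$ and $0k^-$ at $c'$. Subtracting (12) for these two sequences gives

$$u\,\Delta_{z'}(u)=\phi_0q^{-1}\Delta_{z'}(1/q)=0.$$

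There are countably many pairs $(w^0,w^1)$, so the lemma follows. ∎

### 3. Counting Across Inputs: Part (i)

Call $z_0\in(0,2-q)$ *regular* if neither $(z_0,0)$ nor $(z_0,1)$ ever ties, and $z_0$ is not an endpoint of one of the intervals in Lemma C.1. All but countably many inputs are regular.

Fix a regular $z_0$. Each coefficient of $\Delta_z$ is constant near $z_0$, so $\Delta_z\to\Delta_{z_0}$ locally uniformly in the unit disc as $z\to z_0$.

Let $\mathcal U$ be the set of zeros of $\Delta_{z_0}$ on $|u|=1/q$. Choose $r\in(1/q,1)$ so that there are no other zeros in $|u|\le r$. For $z$ near $z_0$, the points of $\mathcal U$ remain zeros by Lemma C.1. By Rouché's theorem, they are the only zeros in this disc. The residue theorem applied to (11) gives

$$g_n(z)=\sum_{u\in\mathcal U}\gamma_u(z)u^{-n}+e_n(z), \tag{13}$$

where

$$\gamma_u(z)=-\frac1{u\Delta_z'(u)},\qquad e_n(z)=\frac1{2\pi \mathrm i}\oint_{|\xi|=r}\frac{d\xi}{\xi^{n+1}\Delta_z(\xi)}.$$

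By (1),

$$\Delta_{z_0}(u)=(1-qu)\sum_{n\ge0}\big(f_{z_0}^n(1)-f_{z_0}^n(0)\big)u^n.$$

Hence $\gamma_{1/q}(z_0)=1/F(z_0)$. By (13), this number is the Cesàro limit of $q^{-n}g_n(z_0)$. So $0<1/F\le2C$ at all regular inputs.

**The local count.** Fix $\varepsilon>0$. On every sufficiently short interval $J=[z_-,z_+)$ centered at $z_0$, and for all $u\in\mathcal U$ and $n\ge0$,

$$|\gamma_u(z)-\gamma_u(z_0)|\le\varepsilon,\qquad|e_n(z)-e_n(z_0)|\le\varepsilon\Big(1-\frac1{qr}\Big)r^{-n}.$$

The choice of $J$ does not involve $h$.

For any $h$, let $b_J(t)$ count the breakpoints of order $t$ in $J$. By (9) and (11), at a breakpoint $z$ of order $\tau$ we have $\sum_{i\le t}g_{t-i}(z)\delta_i(z)=\mathbf 1[\tau=t]$. Summing over the breakpoints in $J$ of order at most $t$ gives

$$b_J(t)=\sum_z\sum_{i=1}^tg_{t-i}(z)\,\delta_i(z).$$

We replace $g_{t-i}(z)$ by $g_{t-i}(z_0)$ and bound the error using (13). By (10), the terms involving $\gamma_u$ change by at most $\varepsilon|\Omega|M\,n_J(t)$. The terms involving $e_n$ change by at most

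$$\varepsilon\Big(1-\frac1{qr}\Big)\sum_{i\le t}r^{i-t}n_J(i).$$

By Lemma A.1, both errors are $O(\varepsilon|J|q^t)+o(q^t)$. The constant in the first term depends only on $q$, and both terms are uniform in $h$.

After the replacement, the jumps telescope:

$$\sigma_i:=\sum_{z\in J}\delta_i(z)=s_i(z_+,h)-s_i(z_-,h)\in\{-1,0,1\}.$$

Put $\sigma(u)=\sum_i\sigma_iu^i$. Since $e_n(z_0)=O(r^{-n})$ and $1/r<q$, equation (13) yields

$$q^{-t}b_J(t)=\sum_{u\in\mathcal U}\gamma_u(z_0)\sigma(u)(qu)^{-t}+O(\varepsilon|J|)+o(1). \tag{14}$$

The sum on the right is $p_q$-periodic in $t$. By (8), $\sigma(1/q)=M|J\cap W|$. Its mean over a period is therefore

$$\frac{M|J\cap W|}{F(z_0)}=M\int_{J\cap W}\frac{dz}{F(z)}+O(\varepsilon|J|).$$

**The global count.** By the Vitali covering theorem, finitely many disjoint intervals $J$ of this kind cover $(0,2-q)$ up to measure $\varepsilon$. The rest of $[-\varepsilon,2-q+\varepsilon]$ is a finite union of intervals of total length at most $3\varepsilon$. By Lemma A.1, it contains $O(\varepsilon q^t)+o(q^t)$ breakpoints of order $t$. By Lemma A.3, all other inputs contribute $o(q^t)$.

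Now sum (14). For all large $t$, uniformly in $h$, the quantity $q^{-t}b(t)$ is within $O(\varepsilon)$ of a $p_q$-periodic sequence whose mean is $M\int_Wdz/F+O(\varepsilon)$.

Since $\varepsilon$ is arbitrary, $q^{-t}b(t)$ is uniformly Cauchy along each residue class modulo $p_q$. Thus $q^{-t}b(t)=B_t(h)+o(1)$ uniformly in $h$, where $B_t(h)\ge0$ is $p_q$-periodic with mean $M\int_Wdz/F$.

By (4), the asymptotic formula in (i) holds with

$$A_T(h)=\sum_{j\ge0}q^{-j}B_{T-j}(h).$$

This sequence has the stated mean. Each $A_T(h)$ is positive exactly when $W\ne\emptyset$, that is, when $1-M<h<M$. Finally, $p_q=1$ when $q>\sqrt2$.

### 4. Gains Above Two: Part (ii)

Let $q>2$, so that $M<1$. If $a_v\in[M-1,0]$, then $a_v\le0$ and $\bar a_v\le0$, so $v$ is valid. By Lemma A.3, only $o(2^t)$ valid words have $a_v\notin[M-1-\varepsilon,\varepsilon]$.

The measure $\nu_q$ has no atoms, because $\pi$ is injective on infinite words. Its distribution function is therefore uniformly continuous, and it is the uniform limit of the distribution functions of $\pi(v1)$ for uniformly random $v$. Using (5) and letting $\varepsilon\to0$, we obtain

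$$b(t)=\big(\nu_q([h+M-1,h])+o(1)\big)2^{t-1}$$

uniformly in $h$. Equation (4) gives the asymptotic formula.

The support of $\nu_q$ is a Cantor set with extreme points $0$ and $M$, and its gaps have length at most $(1-M)/q$. The open interval $(h+M-1,h)$ has length $1-M$. So it meets the support exactly when $0<h<1$.

If $M\le h\le1-M$, then (5) gives $a_v\le0$ and $\bar a_v\le0$ for every $v$. All words are valid, and $N_{q,h}(T)=2^T$. Conversely, this equality for all $T$ forces $\nu_q([h+M-1,h])=1$. Then $[0,M]\subset[h+M-1,h]$, which means $M\le h\le1-M$.

### 5. Large Initial Potentials: Part (iii)

Let $h\ge\max(1,M)$, so that $y=1+M-h\le\min(1,M)$.

**Upper bounds.** By (5), every word has $\bar a_v\ge h-1$, and hence $Y=M-\bar a_v\le y$.

If $y\le1/q$, apply Lemma A.3 with $1/q$ in place of $y$. Since $\mathcal G_n(1/q)=\{0^n\}$, we get $b(t)\le t$, which proves (2).

If $y>1/q$, Lemma A.3 gives $\limsup_TN_{q,h}(T)^{1/T}\le\lambda_q(y)$. Also $\lambda_q(y)>1$. Indeed, when $q^{-1}/(1-q^{-k})<y$, every word of length $n$ whose ones are at least $k$ positions apart lies in $\mathcal G_n(y)$.

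**Blocks that can be concatenated.** Let $y>1/q$ and fix $n$. Let $y'<y$ be the largest value of $\pi$ on a suffix of a word in $\mathcal G_n(y)$. In each such word, change the last $1$, if there is one, to $0$. The resulting set $\mathcal B$ has at least $|\mathcal G_n(y)|/(n+1)$ elements.

Every suffix of a finite concatenation of words of $\mathcal B$ has value at most $y'$. To prove this by induction on the number of blocks, take a suffix that starts after position $i$ of a block, where $0\le i<n$. The later blocks contribute at most $q^{i-n}y'\le q^{i-n}$. If the deleted $1$ came after position $i$, its deletion removed at least $q^{i-n}$. Otherwise the current block contributes nothing. In both cases the total is at most $y'$.

**Valid words.** Choose $j$ with $y'+(2M+1)q^{-j}<y$. For large $t$, consider the words

$$v=1^j\,0\,v'\,0^k$$

of length $t-1$, where $v'$ is a concatenation of words of $\mathcal B$ and $j\le k<j+n$.

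We have $\pi(\bar v1)\le Mq^{-j}$. So (5) gives $y-2Mq^{-j}\le Y\le y$ for large $t$. In particular $a_v\le0$, and (C1) holds.

Now let $v_i=0$. If $v_{>i}$ contains no $1$, then $x_i=q^{i-t}Y<Y$. Otherwise $t-i>j$, and $x_i\le y'+q^{-j}<Y$. Thus (C0) holds as well.

All these words are valid, so $b(t)\ge|\mathcal B|^{t/n-O(1)}$. Consequently,

$$\liminf_{T\to\infty}N_{q,h}(T)^{1/T}\ge\Big(\frac{|\mathcal G_n(y)|}{n+1}\Big)^{1/n}.$$

Letting $n\to\infty$ completes the proof. ∎

## D Limitation

The results concern recurrence (1), with constant input and geometric temporal weights. They do not cover time-varying inputs or implementations that accumulate all inputs before firing, and they make no claim about detection accuracy. In the exponential case of Theorem 4.2(iii), we determine the growth rate but not the leading term. We do not determine $P(T)$ exactly for general finite $T$.
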